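# The Price of a Prior Independent of the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study density estimation under the Kullback–Leibler risk by Bayes estimators whose prior does not depend on the sample size $n$. The class of densities is assumed to have bounded Rényi divergences of some order $s>1$ and minimax risk of order $n^{-\alpha}$, $0<\alpha<1$. If $s>1/(1-\alpha)$, then every sequence of estimators is matched by the Bayes estimator of a single prior on the class, at every density of the class, up to a remainder negligible relative to the minimax risk. In particular, a fixed prior is asymptotically minimax with the exact constant. We find the best exponent of the remainder that is valid for all such classes. If $s\le 1/(1-\alpha)$, there is a class for which no prior concentrated on it is asymptotically minimax. The priors are obtained from a fixed-point theorem and are not explicit.

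## 1. INTRODUCTION

Let

$$X_1,\dots,X_n \quad\text{be independent with a common density } p\in F, \tag{1}$$

where $F$ is a given class and $n\to\infty$. The density $p$ is to be estimated. Besides density estimation proper, model (1) covers regression with random design. It also covers the Gaussian white noise model: if each observation is a signal $\theta\in\ell_2$ plus standard white noise, then the sample mean is sufficient and has noise level $n^{-1/2}$.

Prior distributions are used in this problem in two ways. In decision theory a prior is chosen for each $n$ separately. By Wald's complete class theorem [1], essentially nothing is then lost by using only Bayes estimators and their limits. For example, Pinsker [2] found the exact asymptotics of the minimax risk on a Sobolev ellipsoid using Gaussian priors that change with $n$. In Bayesian inference, on the other hand, one prior must serve for all sample sizes. Belitser and Enikeeva [3] stress this distinction. They work with a Gaussian prior independent of $n$, show that it gives the minimax rate $n^{-2\beta/(2\beta+1)}$ for smoothness $\beta$, and attain its Bayes risk when $\beta$ is unknown. In choosing such a prior they settle for the minimax rate in place of the minimax constant. We ask whether this concession is necessary, and in general what a prior independent of $n$ costs.

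Much is known about rates. Zhao [4] showed that the conjugate Gaussian priors charging a Sobolev space miss the minimax rate, while suitable mixtures attain it. General theorems on posterior contraction are given in [5], and fixed priors adapting to smoothness are studied in [6–8]. These bounds hold up to constant or slowly growing factors.

For general classes there are also results on the Kullback–Leibler risk summed over sample sizes. Yang and Barron [9] derive minimax rates from bounds on this sum by averaging the Bayes estimators built from initial segments of the sample. The closest result to ours is due to Ryabko [10]. For any class of processes over a finite alphabet, he matches the cumulative risk of any predictor by that of a fixed prior on the class, up to $O(\log n)$. Such a bound does not compare the two risks at an individual $n$.

We make this comparison at each $n$, with leading constant one. Suppose that $\int p^sq^{1-s}$ is bounded over $p,q\in F$ and that the minimax risk is $O(n^{-\alpha})$, where $0<\alpha\le1-1/s$. Theorem 1 shows that a single prior on $F$ matches any given sequence of estimators up to $n^{-\gamma+o(1)}$, where

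$$
\gamma=\gamma(\alpha,s)=
\begin{cases}
1-\dfrac1s, & 1<s\le2,\\[2mm]
\dfrac12+\dfrac{\alpha(s-2)}{2(s-1)}, & s\ge2.
\end{cases}\tag{2}
$$

Theorem 2 shows that this exponent cannot be improved under these assumptions. We have $\gamma>\alpha$ exactly when $\alpha<1-1/s$. Theorem 3 shows that for $1-1/s\le\alpha<1$ even asymptotic minimaxity can fail for every prior on $F$. Thus, among classes with minimax rate $n^{-2\beta/(2\beta+1)}$, bounded Rényi divergences of order $s$ guarantee an asymptotically minimax fixed prior on the class if and only if $s>2\beta+1$.

The prior in Theorem 1 is a mixture with components assigned to the different sample sizes. A fixed-point theorem makes every component least favorable, at its own sample size, for the Bayes estimator of the whole mixture. A fixed-point argument was used in [11] for another purpose, to obtain priors with frequentist coverage.

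The main step is to show that the other components hardly disturb a given one, although its weight is very small (Lemma 2). For this we replace one observation by a draw from a pilot estimator and average over its position in the sample. This device comes from the work on sample amplification [12].

## 2. MAIN RESULTS

### 2.1. Statement of the Problem and Notation

Densities are taken with respect to a $\sigma$-finite measure $\mu$. All classes are nonempty and consist of strictly positive densities. Put

$$K(p,q)=\int p\log\frac pq\,d\mu,\qquad h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu\le K(p,q).$$

An estimator $\widehat q_n$ is a probability density depending measurably on $X^n=(X_1,\dots,X_n)$. It need not belong to $F$. Its risk and the minimax risk are

$$R_n(\widehat q_n,p)=\mathbf E_pK(p,\widehat q_n),\qquad r_n(F)=\inf_{\widehat q_n}\sup_{p\in F}R_n(\widehat q_n,p).$$

A sequence of estimators is *asymptotically minimax* on $F$ if its maximal risk is $(1+o(1))r_n(F)$.

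For a discrete prior $\pi$, the Bayes estimator is the posterior mean $q_n^\pi=\sum_p\pi(p\,|\,X^n)\,p$. We write $\mathbf E_\pi$ for the mean over both $p\sim\pi$ and the sample. For a finitely supported $\pi$ and any estimator,

$$\mathbf E_\pi K(p,\widehat q_n)=\mathbf E_\pi K(p,q_n^\pi)+\mathbf E_\pi K(q_n^\pi,\widehat q_n).\tag{3}$$

Let $H(\varepsilon,F)$ be the logarithm of the least number of closed Hellinger balls of radius $\varepsilon$, with centers in $F$, that cover $F$. The letter $C$ denotes absolute constants. For $s>1$ we use the following condition.

**Condition R($s$).** We have $M_s(F)=\sup\limits_{p,q\in F}\int p^sq^{1-s}d\mu<\infty$.

It holds for every $s$ if the ratios $p/q$ are uniformly bounded. In white noise the integral equals $\exp\{s(s-1)\|\theta-\theta'\|^2/2\}$, so the condition holds for every $s$ on bounded sets of signals. The same calculation covers Gaussian regression with a fixed design distribution and uniformly bounded regression functions.

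### 2.2. Main Result

We allow countably many classes at once, so that the result includes adaptation.

**Theorem 1.** *Let $s>1$, and let $F_1,F_2,\dots$ be classes whose finite unions satisfy Condition R($s$). Assume that $r_n(F_k)=O(n^{-\alpha_k})$, where $0<\alpha_k\le1-1/s$. Let $\widehat q_{n,k}$, $n,k\in\mathbb N$, be arbitrary estimators. Then there is a discrete prior $\Pi$ on $\bigcup_kF_k$, independent of $n$ and $k$, such that for every $k$*

$$R_n(q_n^\Pi,p)\le R_n(\widehat q_{n,k},p)+n^{-\gamma(\alpha_k,s)+o(1)}\tag{4}$$

*as $n\to\infty$, uniformly over $p\in F_k$.*

**Proof.** *Step 1. Weights and finite sets.* By Lemma 3, each class satisfies a polynomial entropy bound corresponding to any exponent below $\alpha_k$. List each class, with its estimators, infinitely many times with exponents increasing to $\alpha_k$. Since $\gamma$ is continuous, we may therefore assume that

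$$H(\varepsilon,F_k)\le A_k\varepsilon^{-2(1-\alpha_k)/\alpha_k},\qquad0<\varepsilon\le1.\tag{5}$$

Fix $p_0\in F_1$ and put

$$F^{(k)}=F_1\cup\dots\cup F_k,\qquad w_{n,k}=\exp\{-(\log n)^{3-\alpha_k}\}.$$

Choose an increasing sequence $n_k$ such that

$$\log n_k\ge\max\{k,\,A_k,\,M_s(F^{(k)}),\,e^{1/\alpha_k}\},\qquad\sum_k\sum_{n\ge n_k}w_{n,k}^{1/2}\le\frac12.\tag{6}$$

We consider only pairs $a=(n,k)$ with $n\ge n_k$. For such a pair, take a minimal cover of $F_k$ by balls of radius $n^{-3}$, regarded as subsets of $F_k$. In each ball on which the infimum of $R_n(\widehat q_{n,k},\cdot)$ is finite, choose a point where this risk is within $1/n$ of the infimum. Let $\Phi_a$ be the set of chosen points. If it is empty, then (4) is trivial for this pair, and we discard the pair. By (5) and (6),

$$\log|\Phi_a|\le n^{6\log\log n}.\tag{7}$$

*Step 2. A fixed point.* Fix a horizon $N$ and keep the finitely many pairs with $n\le N$. Given distributions $\pi_a$ on $\Phi_a$, define

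$$\Pi_N=\Big(1-\sum_aw_a\Big)\delta_{p_0}+\sum_aw_a\pi_a,$$

$$\Delta_a(p)=R_n(q_n^{\Pi_N},p)-R_n(\widehat q_{n,k},p),\qquad p\in\Phi_a.$$

We have $\Pi_N(p_0)\ge1/2$, so by Lemma 4 each $\Delta_a(p)$ is continuous in the collection $(\pi_a)$. Assign to this collection the set of all collections $(\pi_a')$ in which every $\pi_a'$ is concentrated on the maximizers of $\Delta_a$. This correspondence on a product of simplices has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. At that point, (3) gives

$$\max_{\Phi_a}\Delta_a=\sum_p\pi_a(p)\Delta_a(p)\le\mathbf E_{\pi_a}K(q_n^{\pi_a},q_n^{\Pi_N})\quad\text{for all }a.\tag{8}$$

*Step 3. Removing light components.* Fix $k$ and $0<\delta<\alpha_k/2$. Let $a=(n,k)$ and $\ell=\log n$. Below, $n$ exceeds a threshold that depends on $k$ and $\delta$ but not on $N$.

Call a pair $a'=(n',k')$ *light* if $\log n'>\ell^2$, or if

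$$\alpha_{k'}<\alpha_k-\delta\quad\text{and}\quad\log n'>\ell^{1-\delta/6}.$$

The pair $a$ is not light. Since $(1-\delta/6)(3-\alpha_k+\delta)\ge3-\alpha_k+\delta/2$, every light pair satisfies $\log(1/w_{a'})\ge\ell^{3-\alpha_k+\delta/2}$. By (6), their total weight is at most

$$\exp\{-\ell^{3-\alpha_k+\delta/2}/2\}\le w_a/n.$$

Delete the light components from $\Pi_N$ and normalize, obtaining a prior $Q\ge w_a\pi_a$. Let $Y$ be the posterior odds of the deleted part against the retained part. Then $q_n^{\Pi_N}\ge q_n^Q/(1+Y)$. The retained part dominates $w_a\pi_a$, so $\mathbf E_{\pi_a}Y\le1/n$. Hence

$$\mathbf E_{\pi_a}K(q_n^{\pi_a},q_n^{\Pi_N})\le\mathbf E_{\pi_a}K(q_n^{\pi_a},q_n^Q)+1/n.\tag{9}$$

*Step 4. The retained components.* Let $k^*$ be the largest index with $\log n_{k^*}\le\ell^2$. The prior $Q$ is supported in $F^{(k^*)}$. By (6), the numbers $k^*$, $M_s(F^{(k^*)})$, and $A_{k'}$ for $k'\le k^*$ are at most $\ell^2$.

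Put $\alpha'=\alpha_k-\delta$. Form a finite set $\mathcal N$ from

- the point $p_0$;
- minimal $n^{-\alpha'/2}$-nets of the classes $F_{k'}$ with $k'\le k^*$ and $\alpha_{k'}\ge\alpha'$;
- the sets $\Phi_{a'}$ of the retained pairs with $\alpha_{k'}<\alpha'$.

By (5), each of the nets has log-cardinality at most $\ell^2n^{1-\alpha'}$. There are at most $n\ell^2$ sets of the last kind. For them $\log n'\le\ell^{1-\delta/6}$, so by (7) their log-cardinalities are $n^{o(1)}$.

Thus, for $\varepsilon^2=n^{-(\alpha_k-2\delta)}$, the support of $Q$ lies within $\varepsilon$ of $\mathcal N$, and $\log|\mathcal N|\le n\varepsilon^2$. Also $\log(e/w_a)\le2\ell^3$. Lemma 2, together with (8) and (9), yields

$$\max_{\Phi_a}\Delta_a\le C\ell^8n^{-\gamma(\alpha_k-2\delta,s)}.$$

Now take any $p\in F_k$ with $R_n(\widehat q_{n,k},p)<\infty$. There is $p'\in\Phi_a$ with $h(p,p')\le2n^{-3}$ and $R_n(\widehat q_{n,k},p')\le R_n(\widehat q_{n,k},p)+1/n$. Applying Lemma 4 to $F^{(k)}$, we obtain

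$$R_n(q_n^{\Pi_N},p)\le R_n(\widehat q_{n,k},p)+C\ell^8n^{-\gamma(\alpha_k-2\delta,s)}\tag{10}$$

for all $p\in F_k$, all large $n$, and all $N\ge n$.

*Step 5. Passage to the limit.* Choose a sequence of horizons along which every $\pi_a$ converges. The weights are summable, so $\Pi_N$ converges in total variation to a discrete prior $\Pi$. For fixed $n$, the marginal densities of $X^n$ and $X^{n+1}$ converge in $L_1$. Along a further subsequence their ratio $q_n^{\Pi_N}$ converges almost everywhere to $q_n^\Pi$.

Fatou's lemma, applied to the nonnegative integrand $p\log(p/q)-p+q$, extends (10) to $\Pi$. Since $\delta$ is arbitrary, (4) follows. △

**Corollary.** *Let $\mathcal P_1\subset\mathcal P_2\subset\dots$ satisfy Condition R($s$). Consider a family of classes $F_\beta$, each contained in some $\mathcal P_j$, with $r_n(F_\beta)=n^{-\alpha(\beta)+o(1)}$ and $0<\alpha(\beta)<1-1/s$. Assume either that the family is at most countable, or that some sequence of estimators is asymptotically minimax on all its members. Then the Bayes estimator of a single prior on $\bigcup_\beta F_\beta$ is asymptotically minimax on every $F_\beta$.*

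**Proof.** For $\alpha<\alpha(\beta)$ close enough to $\alpha(\beta)$, we have $\gamma(\alpha,s)>\alpha(\beta)$. In the countable case, apply Theorem 1 with such exponents and with asymptotically minimax estimators for the separate classes.

In the other case, let $\widehat q_n$ be the given sequence. Apply the theorem to it and to the nonempty sets

$$\Big\{p\in\mathcal P_j\cap\bigcup_\beta F_\beta:\ R_n(\widehat q_n,p)\le n^{-\alpha}\text{ for all }n\ge j\Big\},$$

where $j\in\mathbb N$ and $\alpha\in(0,1-1/s)$ is rational. Whenever $\alpha<\alpha(\beta)$, one of these sets contains $F_\beta$. △

*Remark 1.* If Condition R($s$) holds for all $s$, then the order in Theorem 1 may depend on $k$. One only replaces $M_s(F^{(k)})$ in (6) by $\max_{j\le k}M_{s_j}(F^{(k)})$. The corollary then holds for arbitrary exponents $\alpha(\beta)\in(0,1)$.

*Remark 2.* Let $\Psi$ map countable mixtures of densities from $\bigcup_kF_k$ into a Hilbert space. Suppose that it commutes with mixing and is Lipschitz with respect to $h$. Under the same assumptions on the classes, Theorem 1 also holds for the quadratic risk of estimating $\Psi(p)$, with Bayes estimator $\Psi(q_n^\Pi)$.

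Indeed, (3) becomes the Pythagorean identity, and its last term in (8) is bounded by a constant times the divergence appearing there. The loss of the Bayes estimator is bounded and Lipschitz in $h$, which gives Lemma 4 and Step 5 directly. This covers the $L_2$-risk for uniformly bounded densities and, on bounded sets of signals, the quadratic risk used in [3].

### 2.3. Lower Bounds

Both lower bounds use the following classes. Fix $\varkappa\in(0,1)$ and an integer $\Gamma\ge32$ with $\Gamma^{-\varkappa}\le1/8$. For $j\ge j_0$, where $j_0$ is large, put $N_j=\Gamma^j$ and $t_j=N_j^{-\varkappa}\le1/2$. Take disjoint finite index sets $I_j$, called blocks, and numbers $\tau_j$ such that

$$0<\tau_j\le t_j/8,\qquad\tau_j/t_j\to0,\qquad\sup_jt_j^s\tau_j^{1-s}<\infty,\qquad\log|I_j|\le2N_jt_j.\tag{11}$$

An observation is a binary sequence $x$ indexed by $\bigcup_jI_j$. Under $\mu$ its coordinates are independent, and those in $I_j$ equal one with probability $t_j$. For $i\in I_j$, let $p_i$ be the density obtained by lowering this probability to $\tau_j$ in coordinate $i$ alone:

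$$p_i(x)=\frac{\tau_j}{t_j}\,x_i+\frac{1-\tau_j}{1-t_j}\,(1-x_i).$$

The countable class $F$ consists of all the $p_i$ and the constant density $1$.

We have $p_i\le2$ and $\int p_i^{1-s}d\mu\le1+t_j^s\tau_j^{1-s}$. Hence Condition R($s$) holds, and in particular $K$ is bounded on $F\times F$. Direct calculation gives

$$K(p_i,1)\le2t_j,\qquad K(p_i,1)=(1+o(1))t_j,\qquad t_j/2\le\|p_i-1\|^2\le2t_j,\tag{12}$$

where the norm is that of $L_2(\mu)$. The functions $p_i-1$ are orthogonal. Therefore mixtures $q,q'$ of elements of $F$ that give weights $\rho_i,\rho_i'$ to $p_i$ satisfy

$$K(q,q')\ge\frac18\|q-q'\|^2\ge\frac{t_j}{16}\sum_{i\in I_j}(\rho_i-\rho_i')^2.\tag{13}$$

**Proposition.** *Call a block $I_j$ old at time $n$ if $n\ge32N_j$, and let $F[n]$ be $F$ without the densities of the old blocks. If estimators $\widetilde q_n$ are bounded below by a positive constant, then*

$$r_n(F)\le\sup_{p\in F[n]}R_n(\widetilde q_n,p)+o(1/n).\tag{14}$$

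*In particular, $r_n(F)=O(n^{-\varkappa})$.*

**Proof.** Mark a coordinate of an old block $I_j$ if it equals one in at most $nt_j/2$ observations. By Chernoff's bounds, a coordinate with parameter $t_j$ is marked, or one with parameter $\tau_j$ is unmarked, with probability at most $e^{-nt_j/8}$. For old blocks, $\log|I_j|\le nt_j/16$ and $t_j\ge n^{-\varkappa}$. So the probability of any such error is at most $n\exp(-n^{1-\varkappa}/16)$.

Use $p_i$ if $i$ is the only marked coordinate, and use $\widetilde q_n$ otherwise. The loss is bounded, which proves (14). The last assertion follows from (12) with $\widetilde q_n=1$. △

**Theorem 2.** *Let $s>1$ and $0<\alpha\le1-1/s$. There are a countable class $F$ satisfying Condition R($s$) with $r_n(F)=O(n^{-\alpha})$, estimators $\widehat q_n$, and $c>0$ such that, for every prior $\Pi$ on $F$,*

$$D_n:=\sup_{p\in F}\big(R_n(q_n^\Pi,p)-R_n(\widehat q_n,p)\big)\ge\frac{c\,n^{-\gamma(\alpha,s)}}{\log n}$$

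*for infinitely many $n$.*

**Proof.** Take $\varkappa=\alpha$ if $s\ge2$, and $\varkappa=1-1/s$ otherwise. We work in one block and write $N,t,\tau$ for $N_j,t_j,\tau_j$. Set $\tau=t^{s/(s-1)}$, so that $N\tau\ge1$.

We first choose the size of the block. Let $\Lambda_i=\prod_{l\le N}p_i(X_l)$. Under $p_i$, the variable $\log\Lambda_i$ has mean $\nu=(1+o(1))Nt$ and standard deviation at most

$$\sigma=\sqrt{N\tau}\,\log(2t/\tau)=o(Nt).$$

Let the true index $J$ be uniform on $m$ coordinates, and let $\rho_i$ be the posterior weights at time $N$. Put

$$e(m)=\mathbf E\sum_i(\rho_i-\mathbf 1\{J=i\})^2=1-\mathbf E\rho_J.$$

With probability at least $15/16$ we have $|\log\Lambda_J-\nu|\le4\sigma$. The other $\Lambda_i$ are independent of $\Lambda_J$ and have mean one. If $\log m\le\nu-4\sigma-3$, then Jensen's inequality gives

$$\mathbf E\rho_J\ge\mathbf E\frac{\Lambda_J}{\Lambda_J+m}\ge\frac34.$$

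If $\log m\ge\nu+4\sigma+3$, then

$$\mathbf E\rho_J\le\frac1{16}+\frac1m\sum_i\int\Lambda_i\rho_i\mathbf 1\{\Lambda_i\le me^{-3}\}\,d\mu^N\le\frac1{16}+e^{-3}\le\frac14.$$

These two ranges are separated by at most $C\sigma$ doublings of $m$. Hence there is $m$ with

$$e(2m)-e(m)\ge1/(C\sigma),\qquad\log(2m)\le2Nt.\tag{15}$$

Let $I_j$ consist of two halves $I'$ and $I''$ of size $m$. Then (11) holds. Denote the uniform priors on the halves by $\pi'$ and $\pi''$. Put $\widehat q_N=q_N^{\pi'}$ and $\widehat q_{N+1}=q_{N+1}^{\pi''}$. For sample sizes not of this form, put $\widehat q_n=1$.

Now let $\Pi$ be any prior on $F$. Let $\rho_i$ and $\rho_i^+$ be its posterior weights at times $N$ and $N+1$, and let $\rho_i'$ be those of $\pi'$ at time $N$. If coordinate $i$ of $X_{N+1}$ is zero, which has probability at least $1/2$, then $\rho_i^+\ge\rho_i/2$. Thus (3) and (13) give

$$D_N\ge\frac t{16}\mathbf E_{\pi'}\sum_{i\in I'}(\rho_i-\rho_i')^2,\qquad D_{N+1}\ge\frac t{16}\mathbf E_{\pi''}\sum_{i\in I'}(\rho_i^+)^2\ge\frac t{128}\mathbf E_{\pi''}\sum_{i\in I'}\rho_i^2.$$

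Let $J$ be uniform on $I_j$, and let $Y_i$ be the probability that $J=i$ given $X^N$ and the half containing $J$. For $i\in I'$ we have $Y_i=\rho_i'\mathbf 1\{J\in I'\}$. Consequently,

$$D_N+D_{N+1}\ge\frac t{64}\mathbf E\sum_{i\in I'}(\rho_i-Y_i)^2\ge\frac t{64}\mathbf E\sum_{i\in I'}\operatorname{Var}(Y_i\,|\,X^N)=\frac t{128}\big(e(2m)-e(m)\big).$$

The equality follows from the Pythagorean identity and the symmetry of the halves. It remains to use (15), the identity $t/\sqrt{N\tau}=N^{-\gamma(\alpha,s)}$, and the bound $\log(2t/\tau)=O(\log N)$. △

When $\alpha\ge1-1/s$, Condition R($s$) allows $N\tau$ to be small. The lowered coordinate then usually contains no ones at all, and the price becomes comparable to the minimax risk.

**Theorem 3.** *There is an absolute constant $\eta>0$ with the following property. For any $s>1$ and $1-1/s\le\alpha<1$, there is a countable class $F$ satisfying Condition R($s$), with $r_n(F)\asymp n^{-\alpha}$, such that every prior $\Pi$ on $F$ satisfies*

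$$\limsup_{n\to\infty}\frac{\sup_{p\in F}R_n(q_n^\Pi,p)}{r_n(F)}\ge1+\eta.$$

**Proof.** Take $\varkappa=\alpha$, let $\lambda$ be a large absolute constant, and put $\eta=\lambda^{-5}$. Again omitting the block index, set

$$\tau=\frac1{\lambda^2N},\qquad|I_j|=m=\lceil\lambda(1-t)^{-N}\rceil,\qquad N'=N+\lceil t^{-1}\log\lambda\rceil.$$

Since $t^s\tau^{1-s}\le\lambda^{2(s-1)}$, conditions (11) hold for large $j_0$. As $j\to\infty$,

$$N'/N\to1,\qquad m(1-t)^N\to\lambda,\qquad m(1-t)^{N'}\to1.$$

We show that for large $j$ no prior is nearly minimax at both $N$ and $N'$. The constants $C,C_1,C_2$ below do not depend on $\lambda$.

*Step 1. The minimax risk at time $N$.* Let $S$ and $S'$ be the sets of coordinates in $I_j$ that are zero in the first $N$ and $N'$ observations, respectively. Let $\pi$ be uniform on $I_j$, with posterior weights $\rho_i^\pi$ at time $N$. The points of $S$ share the largest weight, so $\sum_i(\rho_i^\pi)^2\le2/(|S|+1)$.

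Under the density $1$, the variable $|S|$ is binomial with mean at least $\lambda$, and therefore $\mathbf E(|S|+1)^{-1}\le1/\lambda$. Under $\pi$ it is stochastically larger. In both cases,

$$\mathbf E\|q_N^\pi-1\|^2\le4t/\lambda.\tag{16}$$

By symmetry, $q_N^\pi$ has a constant risk $b$ on the block. By (3), $b=K(p_i,1)-\mathbf E_\pi K(q_N^\pi,1)$. Since $K(q,1)\le\|q-1\|^2$, relations (12) and (16) give $3t/4\le b\le2t$.

Consider $\widetilde q=(1-\eta)q_N^\pi+\eta$. By convexity, its risk on the block is at most $b+2\eta t$. For $x\ge\eta$ we have $x-1-\log x\le C\log(1/\eta)(x-1)^2$. So (16) gives

$$R_N(\widetilde q,1)\le Ct\lambda^{-1}\log\lambda\le t/4.$$

The estimator $\widetilde q$ involves only coordinates in $I_j$. Hence, for $i$ in a later block,

$$R_N(\widetilde q,p_i)=K(p_i,1)+R_N(\widetilde q,1)\le t/2.$$

All earlier blocks are old at time $N$. Now (14) yields

$$b\le r_N(F)\le b+2\eta t+o(t)\le3t.\tag{17}$$

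Since $r_n(F)$ is nonincreasing and the $N_j$ grow geometrically, this also proves that $r_n(F)\asymp n^{-\alpha}$.

*Step 2. A nearly minimax prior at time $N$.* Suppose that $\sup_pR_N(q_N^\Pi,p)\le(1+\eta)r_N(F)$. By (17), this is at most $b+6\eta t$. Let $\rho$ be the posterior of $\Pi$ at time $N$. By (3) and (13),

$$\mathbf E_\pi\sum_{i\in I_j}(\rho_i-\rho_i^\pi)^2\le96\eta.$$

Let $J\sim\pi$ be the true index. We have $\mathbf E_\pi|S|\le2\lambda$ and

$$\mathbf E_\pi(1-\rho^\pi(S))=\mathbf P_\pi\{J\notin S\}\le\lambda^{-2}.$$

The Cauchy–Schwarz inequality then gives $\mathbf E_\pi(1-\rho(S))\le C\lambda^{-2}$. By Markov's inequality, with probability at least $0.95$ we have simultaneously

$$J\in S,\quad|S|\le C_1\lambda,\quad\rho^\pi(S)\ge\tfrac12,\quad|\rho_J-\rho_J^\pi|\le C_1\lambda^{-5/2},\quad1-\rho(S)\le C_1\lambda^{-2}.$$

On this event $\rho_J\ge1/(4C_1\lambda)$. The posterior odds of $F\setminus\{p_i:i\in S\}$ against $p_J$ are therefore at most $4C_1^2/\lambda$.

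*Step 3. The same prior at time $N'$.* Given $J$ and $X^N$, the new observations preserve the mean of these odds, since likelihood ratios to $p_J$ have mean one. So with probability at least $0.9$, the preceding event occurs and the odds at time $N'$ are at most $80C_1^2/\lambda$. Moreover,

$$\mathbf P_\pi\{S'=\{J\}\}=(1-\tau)^{N'}\big(1-(1-t)^{N'}\big)^{m-1}\ge0.3.$$

When $S'=\{J\}$, the odds of every $p_i$, $i\in S\setminus\{J\}$, against $p_J$ have been multiplied by at most $\tau/t=o(1)$.

Let $A_i$ be the event that $S'=\{i\}$ and $\Pi(p_i\,|\,X^{N'})\ge1-C_2/\lambda$. For a suitable $C_2$, we have shown that

$$\frac1m\sum_{i\in I_j}\mathbf P_{p_i}(A_i)\ge0.2.$$

The events $A_i$ are disjoint. On $A_i$, the likelihood ratio of $p_i$ to the density $1$ is at most $(1-t)^{-N'}\le2m$. Therefore their union has probability at least $0.1$ under the density $1$.

On $A_i$, the estimator $q_{N'}^\Pi$ gives the set $\{x_i=1\}$ probability at most $\tau+C_2t/\lambda\le2C_2t/\lambda$. The density $1$ gives it probability $t$. Bounding $K$ from below by the divergence in this one coordinate, we obtain

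$$R_{N'}(q_{N'}^\Pi,1)\ge0.1\,t\Big(\log\frac\lambda{2C_2}-1\Big)\ge6t\ge2r_{N'}(F)$$

for sufficiently large $\lambda$. Thus, for every large $j$, the ratio in the theorem is at least $1+\eta$ at $N$ or at $N'$. △

## 3. AUXILIARY RESULTS

The first lemma is the classical construction of an estimator from tests, due to Le Cam and Birgé [13, 14]. We write $\|Z\|_v=(\mathbf E|Z|^v)^{1/v}$.

**Lemma 1.** *For a finite set $\mathcal N$ of densities there is an estimator $T=T(X^l)\in\mathcal N$ with the following property. If the true density $p$ is within Hellinger distance $\varepsilon$ of $\mathcal N$, then for all $v\ge2$*

$$\|h(T,p)\|_v\le C\Big(\varepsilon+\sqrt{(\log|\mathcal N|+v)/l}\Big).$$

**Proof.** Two convex sets of densities at Hellinger distance at least $d$ can be separated, from $l$ observations, by a test with both error probabilities at most $e^{-ld^2/2}$ [13, Chapter 16]. For each pair of distinct $q,q'\in\mathcal N$, apply such a test to the balls of radius $h(q,q')/4$ around them.

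Let $d(q)$ be the largest distance from $q$ to a point preferred to it, or zero if there is none. Let $T$ minimize $d$. For any $q\in\mathcal N$ we have $h(T,q)\le\max\{d(T),d(q)\}=d(q)$. If $h(p,q)\le\varepsilon$, the union bound gives $\mathbf P\{d(q)>x\}\le|\mathcal N|e^{-lx^2/8}$ for $x\ge4\varepsilon$. Integration completes the proof. △

The next lemma is the main estimate of the paper. Its bound depends on the weight $w$ only through $\log(e/w)$.

**Lemma 2.** *Let $M=M_s(F)<\infty$. Let $Q$ and $\pi$ be finitely supported priors on $F$ with $Q\ge w\pi$, $0<w<1$, and put $L=\log(e/w)$. Suppose that the support of $Q$ lies within Hellinger distance $\varepsilon\in[n^{-1/2},1]$ of a set $\mathcal N\subset F$ with $\log|\mathcal N|\le n\varepsilon^2$. Then*

$$\mathbf E_\pi K(q_n^\pi,q_n^Q)\le CML^2\psi,\qquad\psi=n^{-(1-1/s)}+\mathbf 1\{s>2\}\,n^{-1/2}\varepsilon^{(s-2)/(s-1)}.$$

**Proof.** Write $Q=w\pi_1+(1-w)\pi_0$ with $\pi_1=\pi$. Draw a label $\omega\in\{0,1\}$ with $\mathbf P\{\omega=1\}=w$, then $p\sim\pi_\omega$, and then $X_1,\dots,X_{n+1}$ from $p$.

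Let $G_i$ be minus the logarithm of the posterior probability of the true label given $X^i$. Its mean is a conditional entropy of $\omega$, and $x\log^2x\le4e^{-2}$ on $[0,1]$. Hence

$$G_i\ge0,\qquad\mathbf EG_i\le wL,\qquad\mathbf EG_i^2\le8e^{-2}.\tag{18}$$

By the Bayes formula,

$$\mathbf EG_n-\mathbf EG_{n+1}=\mathbf EK(q_n^{\pi_\omega},q_n^Q)\ge w\,\mathbf E_\pi K(q_n^\pi,q_n^Q).\tag{19}$$

*Replacing the last observation.* Let $T$ be the estimator of Lemma 1 based on the first $l=\lceil n/2\rceil$ observations. Put

$$B=n^{1/s},\qquad z=T/p,\qquad u=\min(z,B)-1.$$

For $k=0,1$ define

$$\rho_k=\mathbf P\{\omega=k\,|\,X^n\},\qquad g_k(y)=-\log\mathbf P\{\omega=k\,|\,X^n,X_{n+1}=y\},$$

$$f_k(y)=\mathbf E\big[\min(T(y),Bp(y))\,\big|\,X^n,\omega=k\big].$$

Since $\int(T-Bp)_+d\mu\le MB^{1-s}$, we have $\int f_k\,d\mu\ge1-MB^{1-s}$. Also $f_k\le T$, so $\min(f_0,f_1)\ge f_0+f_1-T$ and

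$$\int\min(f_0,f_1)\,d\mu\ge1-2MB^{1-s}.$$

For every $y$, nonnegativity of the Kullback–Leibler divergence gives

$$\sum_k\rho_kg_k(y)\ge-\sum_k\rho_k\log\rho_k=\mathbf E(G_n\,|\,X^n).$$

Using $g_k\ge0$, we conclude that

$$\mathbf E\big[G_{n+1}(1+u(X_{n+1}))\big]=\mathbf E\int\sum_k\rho_kg_kf_k\,d\mu\ge(1-2MB^{1-s})\,\mathbf EG_n.$$

Together with (18), this yields

$$\mathbf EG_n-\mathbf EG_{n+1}\le2MB^{1-s}wL+\mathbf E\big[G_{n+1}u(X_{n+1})\big].\tag{20}$$

*Averaging over positions.* Given $(\omega,p,X^l)$, the function $u$ is fixed and $X_{l+1},\dots,X_{n+1}$ are independent with density $p$. The variable $G_{n+1}$ is symmetric in them. Since $\int up\,d\mu\le0$ and $G_{n+1}\ge0$, the last term in (20) is at most $\mathbf E[G_{n+1}W]$, where

$$W=\frac1{n+1-l}\sum_{i=l+1}^{n+1}\Big(u(X_i)-\int up\,d\mu\Big).$$

Put $V=\int u^2p\,d\mu$. The summands are bounded by $B$ in absolute value. The moment form of Bernstein's inequality [15, Chapter 2], applied conditionally, gives

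$$\|W\|_v\le C\Big(\sqrt{v/n}\;\|V^{1/2}\|_v+vB/n\Big),\qquad v\ge2.$$

If $s\le2$, then $u^2\le1+B^{2-s}z^s$, and so $V\le2MB^{2-s}$.

If $s>2$, put $b=\varepsilon^{-2/(s-1)}\ge1$. We have $u^2\le4b(\sqrt z-1)^2$ for $z\le b$, and $u^2\le b^{2-s}z^s$ for $z>b$. Thus $V\le4bh^2(T,p)+Mb^{2-s}$. Lemma 1 gives $\|h(T,p)\|_v\le C\varepsilon\sqrt v$, whence

$$\|V^{1/2}\|_v\le C\sqrt{Mv}\;\varepsilon^{(s-2)/(s-1)}.$$

Note that $M\ge1$ and $B/n=B^{1-s}=(B^{2-s}/n)^{1/2}=n^{-(1-1/s)}$. In both cases, therefore,

$$\|W\|_v\le CMv\psi.\tag{21}$$

*Recovering the factor $w$.* Take $v=2L$ and $v'=v/(v-1)$. Interpolating between the two moments in (18) and using $w^{-1/L}\le e$, we get

$$\|G_{n+1}\|_{v'}\le\|G_{n+1}\|_1^{1-1/L}\|G_{n+1}\|_2^{1/L}\le3wL.$$

By Hölder's inequality and (21), $\mathbf E[G_{n+1}W]\le CMwL^2\psi$. Substitute this in (20), use (19), and divide by $w$. △

The passage from risk to entropy in the next lemma is standard; compare [9].

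**Lemma 3.** *Suppose that $F$ satisfies Condition R($s$) and $r_n(F)=O(n^{-\alpha})$, $0<\alpha<1$. For every $\alpha'\in(0,\alpha)$ there is $A$ such that $H(\varepsilon,F)\le A\varepsilon^{-2(1-\alpha')/\alpha'}$ for $0<\varepsilon\le1$.*

**Proof.** Here $A$ denotes constants that may depend on $F$, $s$, and $\alpha$. Let $\varphi(z)=z\log z-z+1$, $n\ge2$, and $b=n^{2/(s-1)}$. For $z\le b$ we have $\varphi(z)\le A(\sqrt z-1)^2\log n$. For $z>b$ we have $\varphi(z)\le Az^{(1+s)/2}\le Az^s/n$. Consequently,

$$K(p,q)\le A\big(h^2(p,q)\log n+1/n\big),\qquad p,q\in F.$$

Let $\varepsilon_j=c\,2^{-j\alpha/2}$, where $c\ge2$ is so large that $r_{2^j}(F)<\varepsilon_j^2/16$ for all $j\ge0$. Suppose that $p_1,\dots,p_m\in F$ lie within $\varepsilon_{j-1}$ of some $q\in F$ and are more than $\varepsilon_j$ apart. By Markov's inequality, they can be identified from $2^j$ observations with error probability at most $1/4$. Fano's inequality gives

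$$\tfrac34\log m\le2^j\max_iK(p_i,q)+\log2\le Aj\,2^{j(1-\alpha)}.$$

A maximal separated set is a net, and one ball of radius $\varepsilon_0$ covers $F$. By induction, $H(\varepsilon_j,F)\le Aj^2\,2^{j(1-\alpha)}$, which implies the assertion. △

**Lemma 4.** *Let $F$ satisfy Condition R($s$), and let $p_0\in F$. There is $A=A(F)$ such that, for any finitely supported prior $\Pi$ on positive densities with $\Pi(p_0)\ge1/2$,*

$$|R_n(q_n^\Pi,p)-R_n(q_n^\Pi,p')|\le An^{3/2}h(p,p'),\qquad p,p'\in F.$$

*Among such priors on a fixed finite set, $R_n(q_n^\Pi,p)$ is continuous in $\Pi$.*

**Proof.** Put

$$U_n=\log\sum_q\Pi(q)\prod_{i=1}^n\frac{q(X_i)}{p_0(X_i)}\ge-\log2.$$

Then

$$R_n(q_n^\Pi,p)=K(p,p_0)+\mathbf E_pU_n-\mathbf E_pU_{n+1}.\tag{22}$$

For $p,q\in F$, the variable $\xi=\log(p/q)(X_1)$ satisfies $\mathbf E_pe^{(s-1)\xi}\le M_s(F)$ and $\mathbf E_pe^{-\xi}=1$. So its second moment is uniformly bounded. Moreover, $U_n=Z+\sum_{i\le n}\log(p/p_0)(X_i)$ with $\mathbf E_pe^Z=1$. Together with the lower bound on $U_n$, this gives $\mathbf E_pU_n^2\le An^2$.

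For any two laws $P,P'$, the Cauchy–Schwarz inequality gives

$$\Big|\int f\,d(P-P')\Big|\le h(P,P')\big(\|f\|_{L_2(P)}+\|f\|_{L_2(P')}\big).$$

The Hellinger distance between the laws of $X^n$ is at most $\sqrt n\,h(p,p')$. This gives the required bound for the last two terms of (22). For the first term,

$$K(p,p_0)-K(p',p_0)\le\int(p-p')\log(p/p_0)\,d\mu\le Ah(p,p').$$

Here the second moment under $p'$ is bounded by writing $\log(p/p_0)=\log(p'/p_0)-\log(p'/p)$. Interchanging $p$ and $p'$ completes the proof of the inequality.

Finally, on a fixed finite support, $U_n$ lies between $-\log2$ and the integrable variable $\log\sum_q\prod_i(q/p_0)(X_i)$. Continuity follows from (22) by dominated convergence. △
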